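# How Many Unpooling Layers Keep Every Intermediate Graph a Minor of the Output?

Claude

*Autonomous unpublished manuscript*

## Abstract

The unpooling layer of Guo, Zou and Lerman can generate any connected graph with $N$ nodes from a 3-node graph in $\lceil\log_2(N/3)\rceil$ layers. The intermediate graphs, however, may be more complicated than the output; a planar graph may be reached through nonplanar ones. We ask how many layers are needed when every intermediate graph must be a minor of the output. We prove that the worst-case answer is
$$\Theta\!\left(\frac{2^{\sqrt{\log_2 N}}}{(\log_2 N)^{1/8}}\right),$$
which exceeds every power of $\log N$ and is smaller than every power of $N$. For planar graphs, and for every class that excludes a fixed minor, we prove that $(1+o(1))\log_2N$ layers suffice. This is asymptotically optimal.

## 1 INTRODUCTION

Many graph datasets obey structural constraints. Phylogenies are trees, meshes have small genus, and most molecular graphs are planar. Each of these properties is inherited by minors, that is, it survives deleting nodes or edges and contracting edges.

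Coarse-to-fine generators build a graph through a series of smaller ones. The unpooling layer of Guo et al. (2023) does this by splitting nodes into two children that are adjacent or share a neighbor. Its authors show that all intermediate graphs are connected and that $\lceil\log_2(N/3)\rceil$ layers can produce any connected graph with $N$ nodes. They also suggest that the structure of the intermediate graphs accounts for the performance of their models.

Their guarantees do not pass properties such as planarity from the output to the intermediate graphs. For example, pooling two nodes at distance two in the icosahedron gives a graph with 11 nodes and 28 edges, which is not planar. One could pool adjacent nodes only, but then a star needs $N-3$ layers. We therefore ask: *how many layers are needed if the intermediate graphs must have every minor-closed property of the output?* Equivalently, they must all be minors of the output.

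### 1.1 Related Work

**Coarse-to-fine and constrained generation.** Bergmeister et al. (2024) expand nodes into clusters and then remove edges. They train on sequences obtained by contracting connected sets. These sequences consist of minors, but on a star they need either large clusters or linearly many steps. Madeira et al. (2024) maintain properties such as planarity along a diffusion trajectory on a fixed node set. We know of no earlier work on the depth that such a constraint forces.

**Shrinking a graph through its minors.** Contraction in parallel rounds goes back to Miller and Reif (1985) for trees. Bodlaender (1996) and Norine et al. (2006) use the fact that a graph of bounded treewidth, or one excluding a fixed minor, has either a large matching or many twins. This removes a constant fraction of the nodes per round. It gives $O(\log N)$ rounds with a constant that depends on the class, whereas we obtain the optimal leading constant 1.

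Kawarabayashi et al. (2015) shrink general graphs by a constant factor per step. They may delete edges and nodes outright, which an unpooling layer cannot in general undo. They point out a random bipartite graph with no twins and no large matching. This obstruction to a single step is the closest precursor of our lower bound, which must persist for superpolylogarithmically many steps.

**Contraction sequences.** Identifications of arbitrary pairs underlie twin-width, where parallel sequences of logarithmic length are known (Bonnet et al., 2021). That theory restricts the red degrees of the intermediate graphs and does not require them to be minors.

**Tools.** Our upper bounds use a decomposition that combines two known ideas. One is the tradeoff between degree and number of levels in the hierarchy of Duan and Pettie (2020). The other is the device of Andreae (1986) of keeping the relevant parts pairwise adjacent. We also use the neighborhood counting argument of Gajarský et al. (2017) and a Kraft-type sum for scheduling merges, as in Golumbic (1976).

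### 1.2 This Work

Our contributions are as follows:

- We determine, up to a constant factor, the worst-case number of layers needed to generate a connected graph through its minors.
- We prove the lower bound for a wider family of generators. It holds whenever each step splits nodes into boundedly many children and places edges only between children of equal or adjacent nodes.
- We show that the constraint is asymptotically free on every class that excludes a fixed minor. The overhead must be exponential in the size of the excluded clique.

### 1.3 Structure of the Rest of the Paper

Section 2 defines the problem and describes our pooling procedure; §3 states the results; and §4 discusses what remains open. The supplementary materials contain complete proofs.

## 2 METHODOLOGY

Section 2.1 recalls the unpooling layer and defines the depths that we study. Section 2.2 explains how we pool a graph without leaving its minors.

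### 2.1 Unpooling Histories

**Notation.** Graphs are finite and simple, and $\log$ has base 2. The neighborhood of a node $v$ is $\Gamma(v)$. For a set $S$ of disjoint pairs of nodes, $G/S$ is obtained by identifying each pair and discarding loops and repeated edges. In a rooted tree, the *level* of an element is its distance from the root. Two elements are *comparable* if one is an ancestor of the other. We write
$$\mu(i)=\binom{i}{\lfloor i/2\rfloor},\qquad\text{so that}\qquad \mu(i)\sim\sqrt{2/\pi}\;2^i/\sqrt i .$$

**The unpooling layer.** As in the theory of Guo et al. (2023), we ignore features. The possible outputs of a layer are given by the following choices, which are Steps 1 and 2a–2d of that paper.

1. A nonempty set of nodes is split, each into two children. Every other node is its own only child.
2. The two children of a split node may be joined by an edge.
3. For each input edge $\{i,j\}$, a nonempty set $P_{ij}$ of children of $i$ is completely joined to a nonempty set $P_{ji}$ of children of $j$. If $i$ has two nonadjacent children, then $|P_{ij}|=2$ for at least one $j$.
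4. If both ends of an input edge are split, one more edge may be added. When $|P_{ij}|=|P_{ji}|=1$, it joins the two unused children. When the sizes are 1 and 2, it joins the unused child to either child on the other side.

**Histories.** Let $G$ be connected with $N\ge3$ nodes. A *history* of $G$ of *depth* $k$ is a sequence of connected graphs $G=G_0,G_1,\dots,G_k$ such that $G_k$ has three nodes and each $G_{s-1}$ is a possible output on the input $G_s$.

The history is *faithful* if every $G_s$ is isomorphic to a minor of $G$. It is *monotone* if every $G_s$ is isomorphic to a minor of $G_{s-1}$. Let $D(G)$ and $D^*(G)$ be the least depths of a faithful and of a monotone history, respectively. A layer at most doubles the number of nodes, so
$$\log(N/3)\le D(G)\le D^*(G). \tag{1}$$
We prove our upper bounds for $D^*$ and our lower bounds for $D$.

### 2.2 Safe Pooling

A pair of nonadjacent nodes is *nested* if the neighborhood of one contains that of the other. A set $S$ of disjoint pairs is *safe* if each pair is an edge or is nested, and no edge joins two different nested pairs. A *round* replaces the current graph $H$ by $H/S$ for a safe set $S$, which may be empty. We view the nodes of the current graph as subsets of $V(G)$.

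We reduce $G$ to one node in three steps, which depend on an integer $K\ge2$.

**Step 1. Building a tree of bags.** We construct a rooted tree $F$ and, for each $z\in F$, a connected set $C_z\subseteq V(G)$ and a *bag* $B_z\subseteq C_z$. At the root, $C_z=V(G)$.

Given $C_z$, let $A_z$ be the set of proper ancestors $a$ of $z$ such that some edge joins $B_a$ to $C_z$. For each $a\in A_z$, select a node of $C_z$ with a neighbor in $B_a$. Take a depth-first search tree of $G[C_z]$, and call a node *heavy* if its subtree has more than $|C_z|/K$ nodes. The bag $B_z$ consists of the heavy nodes, the selected nodes, and all their ancestors in the search tree. For each component of $G[C_z\setminus B_z]$, we give $z$ a child $y$ and let $C_y$ be the node set of that component.

**Step 2. Contracting the bags.** Each bag can be partitioned into a few paths (Lemma A.1). We halve all these paths in each round by contracting maximum matchings. Once the paths of a bag are single nodes, we contract one edge of that bag per round. A bag with at most $\ell$ paths becomes a single node within
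$$\beta_z:=\lceil\log|B_z|\rceil+\ell-1 \tag{2}$$
rounds. All bags are contracted simultaneously.

**Step 3. Merging and absorbing.** We work upward in $F$. The sets $C_y$ of the children of $z$, once they are single nodes, are merged with one another in nested pairs. When few of them remain, $B_z$ absorbs them one at a time by edge contractions. This turns $C_z$ into a single node.

For general graphs we run Step 3 after Step 2. For graphs that exclude a minor we overlap the two steps, since each of them alone may take about $\log N$ rounds.

## 3 THEORETICAL GUARANTEES

We first relate safe pooling to unpooling and then state the depth bounds.

### 3.1 Guarantee of Invertibility for Safe Pooling

**Proposition 3.1.** *If $G$ is connected and $S$ is a nonempty safe set, then $G/S$ is a minor of $G$, and $G$ is a possible output of an unpooling layer on the input $G/S$. Consequently, if $G$ has at least three nodes and $k$ rounds reduce it to one node, then $D^*(G)\le k$.*

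Guo et al. (2023) state an inversion lemma for arbitrary pairs at distance at most two. We give a separate argument because the last requirement of choice 3 needs care. In the path $u,x,v,y$ with pairs $\{u,v\}$ and $\{x,y\}$, it would force all four edges between the pairs. The definition of a safe set excludes this situation.

### 3.2 The Worst-Case Depth

Our main result answers the question of §1 up to a constant factor.

**Theorem 3.2.** *Let $\Phi(N)=2^{\sqrt{\log N}}/(\log N)^{1/8}$. There are absolute constants $c,C>0$ such that the following hold for all large $N$.*

*(a) Every connected graph $G$ with $N$ nodes satisfies $D^*(G)\le C\,\Phi(N)$.*

*(b) Some connected graph $G$ with $N$ nodes satisfies $D(G)\ge c\,\Phi(N)$.*

The function $\Phi$ balances two costs. If $F$ has height $h$, contracting a bag may take about $N^{1/h}$ rounds. A bag may also have to absorb about $\mu(h)$ nodes, no two of which are nested. These costs are equal when $h\approx\sqrt{\log N}+\frac18\log\log N$. Part (b) shows that no other faithful history, safe or not, improves on this balance.

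### 3.3 Guarantee of Near-Minimal Depth under an Excluded Minor

For the graph classes mentioned in §1, the lower bound in (1) is asymptotically attained.

**Theorem 3.3.** *For every $t$ there is a constant $c_t$ such that every connected graph $G$ with $N\ge4$ nodes and no $K_t$ minor satisfies*
$$D^*(G)\le\log N+c_t\,\frac{\log N}{\log\log N}.$$

In particular, every connected planar graph can be generated by $(1+o(1))\log N$ unpooling layers through planar graphs only. The same holds for any fixed bound on genus or treewidth.

The proof of Theorem 3.2 also describes the range between the two theorems.

**Corollary 3.4.** *Let $t$ be larger than an absolute constant and at most $\sqrt{\log N}$. Over connected graphs with $N$ nodes and no $K_t$ minor, the maxima of $D$ and of $D^*$ are both*
$$\Omega\big(2^t/\sqrt t\big)\qquad\text{and}\qquad O\big((2^t/\sqrt t+\log N)\log N\big).$$

Thus polylogarithmic depth suffices for all these graphs exactly when $t=O(\log\log N)$.

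## 4 CONCLUSION AND LIMITATIONS

We determined the depth that an unpooling network needs when its intermediate graphs must be minors of its output. In the worst case it rises from logarithmic to $\Theta(\Phi(N))$. On any class with an excluded minor it stays at $(1+o(1))\log N$. The histories in the upper bounds can be computed in polynomial time (for fixed $t$ in Theorem 3.3), so they could serve as training targets.

The results have some limitations. They concern which histories exist, and do not say whether training finds them. They are also asymptotic, and our constant $c_t$ is large. Finally, we do not know the right second-order term in Theorem 3.3. In particular, we leave open whether $\log N+O(1)$ layers suffice for planar graphs.

---

# SUPPLEMENTARY MATERIALS

Section A records the properties of the tree of bags, and §B proves the statements of §3.

## A ADDITIONAL DETAILS ABOUT THE TREE OF BAGS

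**Lemma A.1.** *The construction of Step 1 has the following properties.*

*(a) The bags partition $V(G)$, and $C_z$ is the union of the bags of $z$ and its descendants. No edge joins $C_y$ and $C_{y'}$ when $y$ and $y'$ are incomparable. If $y$ is a child of $z$, then $z\in A_y\subseteq A_z\cup\{z\}$.*

*(b) The height of $F$ is at most $\log N/\log K$.*

*(c) The bag $B_z$ is connected and can be partitioned into at most $K+|A_z|$ paths.*

*(d) The size of $A_z$ is at most the level of $z$. It is at most $t-2$ if $G$ has no $K_t$ minor.*

*Proof.* The root of each search tree is heavy, so the bags are nonempty and the construction ends. Part (a) holds because $C_z$ is connected and the sets $C_y$ of the children of $z$ are the components of $G[C_z\setminus B_z]$.

Every edge of $G[C_z]$ joins comparable nodes of the depth-first search tree. Hence these components are exactly the subtrees that hang from $B_z$. Their roots are not heavy, so $|C_y|\le|C_z|/K$. This proves (b).

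The heavy nodes without heavy children have disjoint subtrees, so there are fewer than $K$ of them. Thus $B_z$ is a union of at most $K+|A_z|$ tree paths that start at the root. Removing from each path the nodes of the earlier ones gives the partition in (c).

The first bound in (d) is immediate. For the second, we claim that the bags indexed by $A_z\cup\{z\}$ are pairwise adjacent. This passes from $z$ to a child $y$, because $A_y\subseteq A_z\cup\{z\}$ and the selected nodes make $B_y$ adjacent to every $B_a$ with $a\in A_y$. These bags form a clique minor, so $|A_z|+1\le t-1$. ∎

## B PROOF OF THEOREMS

### B.1 Proof of Proposition 3.1

For each nested pair $\{u,v\}\in S$, named so that $\Gamma(u)\subseteq\Gamma(v)$, delete $u$. Then contract the other pairs of $S$. If an edge $ux$ is lost in a deletion, then $x$ lies in no nested pair of $S$. Hence the edge $vx$ survives, and it represents the same edge of $G/S$. The resulting minor is therefore $G/S$.

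To recover $G$, split the nodes of $G/S$ that come from pairs, and join two children exactly when they are adjacent in $G$. Each edge of $G/S$ must be replaced by a prescribed nonempty set of edges, which we call its *block*. A block is complete bipartite unless it consists of two disjoint edges or of three edges. Both exceptions arise from a complete bipartite block by choice 4.

It remains to meet the last requirement of choice 3. Let $i=\{u,v\}$ be a nested pair of $S$. Since $G$ is connected, $u$ and $v$ have a common neighbor $x$. Let $j$ be the node of $G/S$ that contains $x$. It is not a nested pair, so it imposes no requirement of its own. Set $P_{ij}=\{u,v\}$. If the block of $\{i,j\}$ has four edges, let $P_{ji}$ contain both children of $j$. Otherwise let $P_{ji}=\{x\}$, and add the third edge, if there is one, by choice 4.

For the last claim, discard the empty rounds and consider the first round that leaves at most three nodes. Subsets of safe sets are safe, so we may use just enough of its pairs to leave exactly three nodes. This gives a monotone history of depth at most $k$. ∎

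### B.2 Proof of Theorem 3.2

We first count the rounds of our procedure (Lemma B.1). We then construct a hard graph, describe its minors (Lemma B.2), and show that it cannot be pooled quickly (Lemma B.3). Finally we choose the parameters.

**Lemma B.1.** *Let $G$ be connected with $N\ge3$ nodes and no $K_t$ minor. Let $K\ge2$ and $h=\lfloor\log N/\log K\rfloor$. Then*
$$D^*(G)\le K+h+(h+1)\lceil\log N\rceil+\sum_{i=0}^{h-1}\mu\big(\min\{i,t-2\}\big).$$

*Proof.* By Lemma A.1 and (2) with $\ell=K+h$, all bags are single nodes after $\lceil\log N\rceil+K+h$ rounds.

We next run stages $i=h-1,\dots,0$. At the start of stage $i$, the current nodes are the bags of levels at most $i$ and the sets $C_y$ with $y$ at level $i+1$. The latter nodes are pairwise nonadjacent, and $C_y$ has neighborhood $\{B_a:a\in A_y\}$.

Let $z$ be at level $i$. For each child $y$ of $z$, the set $A_y\setminus\{z\}$ is a subset of $A_z$. The subsets of an $n$-element set can be partitioned into $\mu(n)$ chains under inclusion (de Bruijn et al., 1951). Group the children of $z$ according to the chain that contains $A_y\setminus\{z\}$. Any two nodes of one group are nested. Merging them produces a node with the larger of the two neighborhoods, which again belongs to the group.

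We halve all groups, for all $z$ at level $i$, in each round. These rounds are safe, and after $\lceil\log N\rceil$ of them each group is one node. Then $B_z$ absorbs the groups in at most $\mu(|A_z|)\le\mu(\min\{i,t-2\})$ rounds, which completes the stage. Adding the rounds and applying Proposition 3.1 proves the lemma. ∎

**The hard graph.** Let $h$ be a large integer, and set
$$r=\lfloor(h-1)/2\rfloor+1,\qquad m=\lfloor\mu(h-1)/4\rfloor .$$
Note that $r<h-1$. Let $R$ be the complete $m$-ary tree of height $h$. Its nodes at level $h$ are *leaves* and all its other nodes are *inner*. A *spine* is a path of $h$ inner nodes that starts at the root.

A *type* is an $r$-element subset of $\{0,\dots,h-1\}$ that contains $h-1$. There are $\mu(h-1)\ge4m$ types. We assign to each node $u$ at level $h-1$ a family $\mathcal T_u$ of $m$ types such that
$$|\mathcal T_u\cap\mathcal T_{u'}|\le m/2\qquad\text{for }u\ne u'. \tag{3}$$
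Such families exist by the Gilbert–Varshamov argument. Arrange $4m$ types in $m$ rows of four, and consider families that take one type from each row. By Hoeffding's inequality, a random family shares more than $m/2$ types with a given one with probability at most $e^{-m/8}$. A greedy choice thus yields at least $e^{m/8}$ families satisfying (3). This exceeds $m^{h-1}$ for large $h$.

Give the $m$ leaves below $u$ the $m$ types of $\mathcal T_u$, one each. The graph $G$ has the nodes of $R$ and the following edges:

- Any two comparable inner nodes are adjacent.
- A leaf is adjacent to those of its ancestors whose levels belong to its type.

The tree $R$ has at most $2m^h$ nodes. For $N\ge2m^h$, we reach exactly $N$ nodes by adding *padding nodes* adjacent only to the root. For comparability they count as extra children of the root, but they are neither inner nodes nor leaves. The graph $G$ is connected, and all its edges join comparable nodes.

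**Lemma B.2.** *For every minor $H$ of $G$ there is an injection $\tau:V(H)\to V(G)$ that maps adjacent nodes to comparable nodes, and maps every node of degree greater than $r$ to an inner node. In particular, $G$ has no $K_{h+1}$ minor.*

*Proof.* Fix disjoint connected branch sets in $G$ that represent $H$. Let $\tau(w)$ be a node of least level in the branch set of $w$. An edge can leave the subtree of $\tau(w)$ only toward a proper ancestor of $\tau(w)$. Hence the whole branch set lies in this subtree.

If an edge joins the branch sets of $w$ and $w'$, then $\tau(w)$ and $\tau(w')$ are both ancestors of its lower end, so they are comparable. If $\tau(w)$ is not inner, then the branch set is the single node $\tau(w)$, and $w$ has degree at most $r$. Finally, a $K_{h+1}$ minor would give $h+1$ pairwise comparable inner nodes, which do not exist. ∎

The next lemma is the core of the lower bound. It allows any nodes to be identified, whatever their distance.

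**Lemma B.3.** *Let $q\ge2$ be an integer and let $G=G_0,G_1,\dots,G_k$ be minors of $G$. Suppose that for each $s\ge1$ there is a map $V(G_{s-1})\to V(G_s)$ that is at most $q$-to-one and sends every edge to an edge or to a single node. If $G_k$ has at most three nodes, then $k\ge m/(4(q-1))$.*

*Proof.* Suppose that $(q-1)k<m/4$. Let $\pi_s:V(G)\to V(G_s)$ be the composed map. For $s=0,\dots,k$ we construct a subtree $R_s$ of $R$, containing the root, such that

- every inner node in $R_s$ has at least $m-(q-1)s$ children in $R_s$, and
- $\pi_s$ is injective on $R_s$.

Then $G_k$ has at least $(3m/4)^h>3$ nodes, which is a contradiction.

Take $R_0=R$, and suppose that $R_{s-1}$ is given. The map $\pi_s$ is at most $q$-to-one on $R_{s-1}$. Whenever $u\in R_{s-1}$ has a proper descendant $v\in R_{s-1}$ with $\pi_s(v)=\pi_s(u)$, delete the subtree of the child of $u$ that contains $v$. Let $R_s$ be what remains.

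Each surviving node loses at most $q-1$ children, so the first property holds. In particular, every inner node of $R_s$ has more than $3m/4$ children. This number exceeds $q$, because $q-1<m/4$.

Let $\tau$ be the injection of Lemma B.2 for $G_s$, and let $\varphi=\tau\circ\pi_s$, restricted to $R_s$. It is at most $q$-to-one, and by construction distinct comparable nodes have distinct images. Hence nodes of $R_s$ that are adjacent in $G$ are sent by $\pi_s$ to adjacent nodes, and by $\varphi$ to distinct comparable nodes. We prove in three steps that $\varphi$ is injective.

**Step 1. The map $\varphi$ preserves levels and sends the children of $u$ to children of $\varphi(u)$ in $R$.**

A spine of $R_s$ is a clique of $G$, so $\pi_s$ sends it to a clique of size $h$. The nodes of this clique have degree at least $h-1>r$. Thus $\varphi$ sends each spine of $R_s$ onto $h$ pairwise comparable inner nodes, that is, onto a spine of $R$.

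Let $u\in R_s$ be an inner node at level $i$, and assume inductively that $\varphi$ preserves the levels of its proper ancestors. Since $u$ lies on a spine of $R_s$, the level of $\varphi(u)$ is at least $i$. Suppose that it is greater than $i$. Then $i<h-1$, so the children of $u$ are inner. Let $a$ be the ancestor of $\varphi(u)$ at level $i$.

For each child $c$ of $u$ in $R_s$, choose a spine of $R_s$ through $c$. Its image is a spine that contains $\varphi(u)$, and so it contains $a$. The preimage of $a$ on the chosen spine is neither $u$ nor a proper ancestor of $u$. It therefore lies in the subtree of $c$. This gives more than $q$ preimages of $a$, which is impossible.

So $\varphi$ preserves the levels of inner nodes. Since a parent and its child have comparable images, $\varphi$ also preserves the parent relation among inner nodes.

Now let $x\in R_s$ be a leaf with parent $u$. They are adjacent in $G$, so $\varphi(x)$ is comparable with $\varphi(u)$. The node $\varphi(u)$ and all its ancestors are images of proper ancestors of $x$, so $\varphi(x)$ is none of them. Hence $\varphi(x)$ is a child of $\varphi(u)$.

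**Step 2. Leaves with the same image have the same type.**

Let $x,x'\in R_s$ be leaves with $\varphi(x)=\varphi(x')$, and put $w=\pi_s(x)=\pi_s(x')$. For every $j$ in the type of $x$ or of $x'$, Step 1 shows that $w$ has a neighbor whose image under $\tau$ is at level $j$. Since $\tau(w)$ is a leaf, $w$ has degree at most $r$. The union of the two types thus has at most $r$ elements, so the types are equal.

**Step 3. The map $\varphi$ is injective on each level.**

Suppose that distinct nodes $u,u'\in R_s$ at level $h-1$ have the same image. By (3), their children in $R_s$ have more than $2\cdot\frac{3m}{4}-\frac m2=m$ different types. By Step 2 these children have more than $m$ different images. All the images are children of $\varphi(u)$, which has only $m$ children. So $\varphi$ is injective on level $h-1$.

It follows that two leaves with the same image have the same parent. They also have the same type, so they coincide.

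For the remaining levels, work upward from level $h-1$. Suppose that $\varphi$ is injective on level $i+1$ and that two distinct nodes at level $i$ have the same image. Then their more than $m$ children map injectively into the $m$ children of one node of $R$, which is impossible.

Thus $\varphi$, and with it $\pi_s$, is injective on $R_s$. ∎

**Proof of Theorem 3.2.** Put $L=\log N$ and $\xi=\frac18\log L$, so that $\Phi(N)=2^{\sqrt L-\xi}$. If $h=\sqrt L+\xi+O(1)$, then
$$2^h/\sqrt h=\Theta\big(2^{\sqrt L+\xi}L^{-1/4}\big)=\Theta(\Phi(N)). \tag{4}$$

For (a), let $h_0=\lceil\sqrt L+\xi\rceil$ and $K=\lceil N^{1/h_0}\rceil$. Since
$$\frac L{h_0}\le\frac{L}{\sqrt L+\xi}=\sqrt L-\xi+\frac{\xi^2}{\sqrt L+\xi}=\sqrt L-\xi+o(1),$$
we have $K=O(\Phi(N))$. Apply Lemma B.1 with $t=N+1$. Its value of $h$ is at most $h_0$, so the sum in the lemma is $O(2^{h_0}/\sqrt{h_0})$, which is $O(\Phi(N))$ by (4). The remaining terms are $O(L^{3/2})$. This proves (a).

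For (b), let $h=\lfloor\sqrt L+\xi\rfloor$. For large $N$ we have $h\ge\sqrt L$ and $m\le2^{h-3}/\sqrt h$. Hence $\log m\le\sqrt L-\xi-3$, and
$$h\log m\le(\sqrt L+\xi)(\sqrt L-\xi-3)\le L-1 .$$
So $2m^h\le N$, and the hard graph $G$ can be given exactly $N$ nodes. In a faithful history of $G$, the maps from children to parents satisfy the hypotheses of Lemma B.3 with $q=2$. Therefore $D(G)\ge m/4$, which is $\Omega(\Phi(N))$ by (4). ∎

### B.3 Proof of Theorem 3.3

When Steps 2 and 3 of §2.2 overlap, sibling sets $C_y$ may attach to different parts of a bag that is still being contracted. They then cannot be merged yet. We show that the total delay is controlled by the current size of the unfinished bags.

By a theorem of Mader (1967), there is an integer $d=d(t)$ such that every nonempty graph with no $K_t$ minor has a node of degree at most $d$. We take $d\ge t$ and put $\gamma=d+2^d$. Such a graph with $n$ nodes has at most $dn$ edges and at most $2^dn$ nonempty cliques. The following consequences are standard (see Gajarský et al., 2017).

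**Lemma B.4.** *Let $H$ have no $K_t$ minor and let $X\subseteq V(H)$.*

*(a) The nodes outside $X$ have at most $\gamma|X|$ distinct nonempty neighborhoods in $X$.*

*(b) Let $Y_1,\dots,Y_n$ be disjoint connected sets outside $X$, where $Y_j$ has $c_j\ge2d$ neighbors in $X$. Then $\sum_jc_j\le2d|X|$.*

*Proof.* For (a), keep one outside node for each neighborhood, and delete the edges between outside nodes. Consider these nodes in turn. If the current one has two neighbors that are not yet adjacent, contract it into one of them. Each contraction adds an edge within $X$, so there are at most $d|X|$ contractions. The neighborhoods of the other nodes are distinct cliques of the final graph on $X$, so there are at most $2^d|X|$ of them.

For (b), contract each $Y_j$. Counting edges gives $\sum_jc_j\le d|X|+dn\le d|X|+\frac12\sum_jc_j$. ∎

Build the tree $F$ with $K=\lceil\sqrt{\log N}\rceil$. By Lemma A.1, its height $h$ is at most $2\log N/\log\log N$, and we may use $\ell=K+t$ in (2). Then
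$$\sum_{z\in F}2^{\beta_z}\le2^\ell N. \tag{5}$$

*Time $s$* means the moment after $s$ rounds. Let $H_s$ be the graph obtained from $G$ by $s$ rounds of bag contraction alone. Let $W_z$ consist of $B_z$ and the neighbors of $C_z$ outside $C_z$. Thus $W_z$ lies in the bags indexed by $A_z\cup\{z\}$. Let $x_s(z)$ be the number of nodes of $H_s$ that meet $W_z$, and define
$$E_z=\sum_{s\ge0:\ x_s(z)>5d}2^s\,x_s(z).$$

**Lemma B.5.** $\sum_{z\in F}E_z\le9d\,(h+1)(\log N+\ell)\,2^\ell N$.

*Proof.* Let $X_s$ be the set of nodes of $H_s$ that lie in bags $B_a$ with $\beta_a>s$. A round at most halves a bag, and $B_a$ is one node at time $\beta_a$. So such a bag has at most $2^{\beta_a-s}$ nodes at time $s$. By (5),
$$2^s|X_s|\le2^\ell N. \tag{6}$$

Fix $s$ and a level $i$. For $z$ at level $i$, let $b_z$ be the number of nodes of $X_s$ inside $B_z$. Let $c_z$ be the number of nodes of $X_s$ that lie in bags of levels less than $i$ and are adjacent to $C_z$. The finished bags contribute at most $|A_z|+1\le d$ to $x_s(z)$, so
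$$x_s(z)\le d+b_z+c_z .$$
If $x_s(z)>5d$, it follows that $\max\{b_z,c_z\}>2d$ and $x_s(z)\le3\max\{b_z,c_z\}$.

The bags are disjoint, so $\sum_zb_z\le|X_s|$. The sets $C_z$ at level $i$ give disjoint connected sets in $H_s$ that avoid the bags of smaller levels. Since $H_s$ is a minor of $G$, Lemma B.4(b) shows that the values $c_z\ge2d$ sum to at most $2d|X_s|$. Hence the values $x_s(z)>5d$ at level $i$ sum to at most $3(1+2d)|X_s|\le9d|X_s|$.

There are $h+1$ levels, and $X_s$ is nonempty for at most $\max_z\beta_z\le\log N+\ell$ values of $s$. Together with (6), this proves the lemma. ∎

**The schedule.** Put $p=\gamma(5d+1)$. Working upward in $F$, define
$$g_z=\Big\lceil\log\Big(2^{\beta_z}+E_z+\sum_{y\text{ child of }z}2^{f_y}\Big)\Big\rceil,\qquad f_z=g_z+p. \tag{7}$$
Note that $g_z\ge\beta_z$, and that $g_z\ge f_y$ for every child $y$ of $z$. We will see that $C_y$ is a single node at time $f_y$. At that time it enters the *pool* of its parent. For all $z$ simultaneously, we do the following.

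1. In rounds $1,\dots,\beta_z$, contract the bag $B_z$.
2. In rounds $1,\dots,g_z$, merge as many disjoint pairs of pool nodes of $z$ with equal neighborhoods as possible. The merged nodes stay in the pool.
3. In rounds $g_z+1,\dots,f_z$, let $B_z$ absorb one pool node per round, as long as any remain.

**Lemma B.6.** *All rounds of the schedule are safe, and $C_z$ is a single node at time $f_z$.*

*Proof.* We use induction on time.

The pairs used in one round are disjoint, since $g_z\ge\beta_z$ and $C_z$ joins a pool only at time $f_z$. The pairs in item 1 are edges. So are those in item 3, because $C_y$ is adjacent to $B_z$ for every child $y$ of $z$.

The pool of $z$ is exhausted by the time that $C_z$, or the set of an ancestor of $z$, enters a pool. Hence the sets $C_y$ that make up the pools at any one time have pairwise incomparable indices. By Lemma A.1(a), no two pool nodes are adjacent. The round is therefore safe, and the current graph remains a minor of $G$.

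It remains to show that the pool of $z$ has at most $p$ nodes at time $g_z$. Let $n_s$ be its size at time $s\le g_z$, so that $n_0=0$. Up to time $g_z$, the bags of $z$ and of its ancestors have undergone only their own contraction. Thus every pool node of $z$ has a nonempty neighborhood contained in the $x_s(z)$ nodes that meet $W_z$. By Lemma B.4(a), at most $\gamma x_s(z)$ different neighborhoods occur, and each leaves at most one node unpaired. For $s<g_z$ we obtain
$$n_{s+1}\le\tfrac12\big(n_s+\gamma x_s(z)\big)+\big|\{y\text{ child of }z:\ f_y=s+1\}\big| .$$

Multiply by $2^{s+1}$ and sum over $s<g_z$. Separating the terms with $x_s(z)\le5d$ and using (7) gives
$$2^{g_z}n_{g_z}\le\sum_y2^{f_y}+\gamma\sum_{s<g_z}2^sx_s(z)\le\sum_y2^{f_y}+\gamma E_z+5d\gamma\,2^{g_z}\le p\,2^{g_z}.$$
So $n_{g_z}\le p$. All children have entered the pool by time $g_z$, and item 3 makes $C_z$ a single node by time $f_z$. ∎

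**Proof of Theorem 3.3.** Let $o$ be the root of $F$. By Lemma B.6 and Proposition 3.1, $D^*(G)\le f_o$. By (7),
$$2^{f_z}\le2^{p+1}\Big(2^{\beta_z}+E_z+\sum_{y\text{ child of }z}2^{f_y}\Big).$$
We iterate this over the $h+1$ levels and apply (5) and Lemma B.5:
$$2^{f_o}\le2^{(p+1)(h+1)}\sum_{z\in F}\big(2^{\beta_z}+E_z\big)\le2^{(p+1)(h+1)+\ell}\,N\,\big(1+9d(h+1)(\log N+\ell)\big).$$
Here $p$ and $d$ depend only on $t$, while $h\le2\log N/\log\log N$ and $\ell=\lceil\sqrt{\log N}\rceil+t$. Taking logarithms gives $f_o\le\log N+c_t\log N/\log\log N$. ∎

### B.4 Proof of Corollary 3.4

For the upper bound, apply Lemma B.1 with $K=2$. Then $h\le\log N$, and each term of the sum is at most $\mu(t-2)=O(2^t/\sqrt t)$.

For the lower bound, take the hard graph with $h=t-1$. It has no $K_t$ minor by Lemma B.2. Since $2m^h\le2^{h^2+1}\le2^{t^2}\le N$, it can be given exactly $N$ nodes. Lemma B.3 with $q=2$ yields $D(G)\ge m/4=\Omega(2^t/\sqrt t)$. ∎
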